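# The Critical Sobolev Order for Training Physics Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics Informed Neural Networks (PINNs) have been observed to train much faster when the residual is measured in a Sobolev norm. We prove this acceleration for the nonlinear dynamics of wide two-layer networks, and we determine which order produces it. For an elliptic equation of order $m$ on the $d$-sphere and an activation built from $\mathrm{ReLU}^p$, the critical order is $s_*=p-m+\frac{d-1}{2}$. For rotation invariant operators and networks with positive output weights and a suitable offset, gradient descent on the $H^{s_*}$ loss converges exponentially from every smooth positive distribution of neurons. No noise, regularization or linearization is used, and the rate in training time does not depend on the frequency of the solution. For signed networks and variable coefficients, exponential convergence holds once the initialization exceeds a scale that is independent of the accuracy. In both cases a network of width polynomial in $1/\varepsilon$ reaches error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. For every lower order, polynomially many steps are needed in the worst case. For every higher order, no fixed step size is stable.

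## 1. Introduction

Neural networks have become a common tool for approximating solutions of Partial Differential Equations (PDEs). A PINN [17] is trained by applying a gradient method to the squared $L^2$ norm of the residual. The method needs neither a mesh nor labels. Its weak point is the number of iterations, which grows quickly with the required accuracy and with the frequency of the solution.

Son, Jang, Han and Hwang [20] proposed to replace the $L^2$ norm by a Sobolev norm. They proved for several equations that the new losses control Sobolev norms of the error. Their main finding, however, was experimental. Training took far fewer epochs and depended less on the initialization, and the cost of learning $\sin(kx)$ became almost independent of $k$. A stability estimate cannot explain these effects, because it does not say whether or how fast the loss decreases.

In this paper we prove such effects for two-layer networks on the sphere. At one particular Sobolev order, the loss becomes a screened Coulomb energy of the distribution of neurons, up to lower order terms. A gradient step both moves the neurons and changes their weights. Together, these two changes give a logistic law for the weighted density of neurons. This law keeps the density bounded below, and the loss then decreases by a fixed factor at each step.

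We obtain three results.

1. At the critical order, gradient descent converges exponentially. For rotation invariant operators the convergence is global in the initialization (Theorem 4.1). A second theorem covers signed networks and arbitrary smooth coefficients (Theorem 4.2).
2. Networks of polynomial width inherit this rate (Theorem 4.3).
3. No other order has this property (Theorem 4.4 and Corollary 5.1).

## 2. Related works

Training with derivative information was studied by Czarnecki et al. [8], and most of its theory concerns linear models. Cocola and Hand [7] proved convergence of the empirical loss in the tangent kernel regime. Lu, Blanchet and Ying [14] proved a Sobolev acceleration for kernel methods. Yu, Yang and Townsend [23] used the truncated spectral loss that we adopt below. They showed that it can cancel the frequency bias of the ReLU tangent kernel, and the value of $s_*$ for ReLU regression can be read off from their linearized formula. Preconditioning and second order methods for PINNs are analyzed in [9, 18].

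Outside the linear regime, Oh, Lyu and Son [16] proved Sobolev acceleration for a single neuron, and for specially structured initializations with an orthonormal teacher.

Wide networks whose neurons move are described by mean-field equations [5, 15]. The global optimality theorem of Chizat and Bach [5] assumes that the flow converges and gives no rate. The closest work to ours is by Chizat, Colombo, Colombo and Fernández-Real [6]. They identify the $L^2$ loss of a ReLU network with an $H^{-(d+3)/2}$ energy, and they add an offset to make the target density positive. They prove local convergence at a polynomial rate, for positive weights, infinite width and continuous time, and they leave signed weights open [6, Remark 1.8]. We borrow their reduction, their offset, and their use of interpolation with a high Sobolev norm.

Several other ideas have known sources:

- The maximum principle for the mass preserving Coulomb flow is due to Boufadène and Vialard [4], and was strengthened in [6].
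- Lin and Rigollet [13] used the entropy as a second Lyapunov functional for a uniform target.
- Our logarithmic regularity estimate follows [2].
- Our passage to finite width follows the consistency and stability analysis of vortex methods [3]. For recent particle approximations, see [10, 11].
- Lower bounds through the length of the training path appear in [22].

To our knowledge, global exponential convergence of noiseless gradient descent for general smooth targets was not previously known for ReLU type networks outside the linear regime.

## 3. Loss Functions

Let $\mathbb S\subset\mathbb R^{d+1}$, $d\ge1$, be the unit sphere with its uniform probability measure. Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. We put
$$\Lambda=4-\Delta,\qquad \lambda_j=4+j(j+d-1),\qquad \|g\|_t=\|\Lambda^{t/2}g\|_{L^2}.$$
Thus $\|\cdot\|_t$ is the $H^t$ norm. The supremum norm is $\|\cdot\|_\infty$.

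We consider the equation
$$Pu^*=f\quad\text{on }\mathbb S,\qquad f\in C^\infty,$$
where $P$ is an invertible elliptic differential operator of order $m$ with smooth coefficients. Regression is the case $P=I$. For the Poisson equation we also allow $Pu=-\Delta u+\int u$. We call $P$ *isotropic* if it commutes with all orthogonal maps. In that case $P=\sum_jP_j\Pi_j$.

A *Sobolev loss of order $s$* is
$$\mathcal L(u)=\frac12\sum_jM_j\|\Pi_j(Pu-f)\|_0^2,$$
where $M_j>0$ has an asymptotic expansion in $j^{2s},j^{2s-1},\dots$ with a positive leading coefficient. We write $M=\sum_jM_j\Pi_j$, and $\mathcal L_L$ for the loss restricted to $j\le L$. For an integer $s\ge0$, the definition includes the usual loss $\frac12\sum_{i\le s}\int|\nabla^i(Pu-f)|^2$.

The network is
$$u_W(x)=\frac1N\sum_{i=1}^Na_i|w_i|^2\sigma(\hat w_i\cdot x)-\beta,\qquad \hat w=w/|w|.$$
The signs $a_i=\pm1$ and the offset $\beta$ are fixed. The vector $w_i\in\mathbb R^{d+1}$ carries both the direction and the weight of a neuron, as in [5, 12]. Gradient descent with step size $\eta$ is
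$$w_i\leftarrow w_i-\eta N\nabla_{w_i}\mathcal L_L(u_W).\tag{3.1}$$

The activation is either $\sigma(z)=z_+^p$ with $p\in\{\frac32,\frac52,\dots\}$, or $\sigma(z)=|z|^p=z_+^p+(-z)_+^p$ with $p$ odd. In the second case the network is even. We then assume that $P$ commutes with $x\mapsto-x$ and that $f$ and the initial densities are even, and we only consider even $j$.

Let $R\mu(x)=\int\sigma(\theta\cdot x)\,d\mu(\theta)$. The Funk–Hecke formula and a classical Gegenbauer integral (compare [1, Appendix D]) give $R=\sum_j\sigma_j\Pi_j$, with
$$\sigma_j=\frac{c_{d,p}}{\Gamma(1+\frac{p-j}2)\,\Gamma(\frac{p+j+d+1}2)},\qquad |\sigma_j|=c'_{d,p}\frac{|\Gamma(\frac{j-p}2)|}{\Gamma(\frac{p+j+d+1}2)}.$$
These numbers are nonzero, and $|\sigma_j|$ has an expansion in $j^{-r},j^{-r-1},\dots$, where $r=p+\frac{d+1}2$. Hence $R:H^t\to H^{t+r}$ is an isomorphism (between even functions in the second case). We define
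$$\nu=R^{-1}(u^*+\beta),\qquad K=RP^*MPR,\qquad s_*=r-m-1=p-m+\tfrac{d-1}2 .$$
For $u=R\mu-\beta$ and $\omega=\mu-\nu$ we have
$$\mathcal L(u)=\tfrac12\langle K\omega,\omega\rangle\asymp\|\omega\|_{s-s_*-1}^2.\tag{3.2}$$
If $P$ is isotropic, the choice $M_j=(\lambda_jP_j^2\sigma_j^2)^{-1}$ is a Sobolev loss of order $s_*$ for which $K=\Lambda^{-1}$. We call it the *matched loss*.

At infinite width, $W$ is a random pair $(a,w)$ with $w\ne0$. We set
$$\|W\|^2=\mathbb E|w|^2,\qquad \langle\mu^\pm,g\rangle=\mathbb E\big[1_{a=\pm1}|w|^2g(\hat w)\big],\qquad \mu=\mu^+-\mu^-,\qquad\rho=\mu^++\mu^- .$$
At finite width we use the same notation, with $\mathbb E$ the average over the neurons. For a function $g$ on $\mathbb S$, let $\tilde g(w)=|w|^2g(\hat w)$. The iteration (3.1) with $N=L=\infty$ is
$$w_{n+1}=w_n-\eta\,a\,\nabla\tilde h_n(w_n),\qquad h_n=K(\mu_n-\nu).\tag{3.3}$$
We write $u_n$ and $E_n$ for the network and its loss after $n$ steps. A step is *stable* if it satisfies the usual sufficient decrease condition
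$$E_{n+1}\le E_n-\frac1{2\eta}\|W_{n+1}-W_n\|^2 .$$

**Remark.** The iteration is invariant under $(\mu^\pm,\nu,\eta)\mapsto(A\mu^\pm,A\nu,\eta/A)$. Multiplying $M$ by a constant only rescales $\eta$. The density $\nu$ is a tool of the analysis, and the algorithm never uses it.

## 4. Theoretical Results

A constant is *structural* if it depends only on $d,\sigma,P,M$. The letter $l$ denotes a large structural even integer, fixed in section 7. That section contains all the proofs.

### 4.1. Global convergence

**Theorem 4.1.** *Let $s=s_*$, let $P$ be isotropic, and let $a\equiv1$. There are structural constants $c>0$ and $\delta\in(0,\infty]$, with $\delta=\infty$ for the matched loss, such that the following holds. Let $\mu_0$ and $\nu$ be smooth and positive, with*
$$\max\nu\le(1+\delta)\min\nu.\tag{4.1}$$
*Then there are $C,\eta_0>0$ such that, for $0<\eta\le\eta_0$, every step of (3.3) is stable, $\mu_n\to\nu$ uniformly, and*
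$$E_n\le Ce^{-c(\min\nu)\,n\eta}E_0\qquad\text{for all }n\ge0.$$
*Apart from the structure, $C$ depends only on positive lower and upper bounds for $\mu_0$ and $\nu$. The threshold $\eta_0$ depends in addition on a bound for $\|\mu_0\|_l+\|\nu\|_l$.*

**Remark.** Since $\nu=R^{-1}u^*+\beta/\sigma_0$, positivity and (4.1) hold once $\beta$ exceeds a fixed multiple of a Sobolev norm of $f$. The theorem therefore covers every smooth right-hand side. The offset does not depend on $\mu_0$, which may be arbitrarily far from $\nu$. For the matched loss, $\mu_0$ and $\nu$ are two arbitrary smooth positive functions.

### 4.2. Signed networks and variable coefficients

**Theorem 4.2.** *Let $s=s_*$ and $\beta=0$, with $P$ not necessarily isotropic. There are structural constants $c,\kappa,\eta_1>0$ such that the following holds. If $\mu_0^+=\mu_0^-\equiv A$, $\|\nu\|_l\le\kappa A$ and $0<\eta\le\eta_1/A$, then every step of (3.3) is stable and*
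$$E_n\le e^{-cAn\eta}E_0\qquad\text{for all }n\ge0.$$

**Remark.** This initialization consists of random signs and Gaussian weights. With $\eta=\eta_1/A$, the contraction factor per step is the same for all solutions. The scale $A$ depends on $f$ but not on the accuracy.

### 4.3. Finite width

**Theorem 4.3.** *Assume the hypotheses of Theorem 4.1 or 4.2, including the bound on $\eta$. Draw $N$ neurons independently from the initial law, assumed to satisfy $\mathbb E|w_0|^4<\infty$, and let $W_n$ be the iterates of (3.1). There are $c,C>0$ such that, if $L\ge C$ and $N\ge L^{8d+26}/\eta$, then with probability at least $1-1/L$,*
$$\|u_{W_n}-u^*\|_{p}\le C\big(\sqrt{E_n}+L^{-1/2}\big)\qquad\text{whenever }n\eta\le c\log L .$$
*Here $E_n$ is the loss of (3.3). The constants depend only on the structure, on $\mathbb E|w_0|^4$, and on the bounds that determine $\eta_0$ (or on $A$).*

Taking $L$ to be a power of $1/\varepsilon$, we reach $H^p$ error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps of a fixed size, with $\varepsilon^{-O(1)}$ neurons. When $p\ge m+1$, the integrals may be replaced by averages over $\varepsilon^{-O(1)}$ random collocation points; see section 7.4.

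### 4.4. Other Sobolev orders

Fix an even nonzero $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$. For integers $k\ge1$, let $Y_k(\theta)=\chi(\theta_1)\cos(k\theta_1)$.

**Theorem 4.4.** *Let $s,t\in\mathbb R$. There are $c,C>0$, depending only on the structure and on $t$, such that the following holds. Let $B=\|W_0\|^2$, and suppose that $u^*-u_0=\alpha RY_k$ with $0<\alpha\le B$.*

*(a) At any width, with or without truncation, if the first $n$ steps are stable and $\|u_n-u^*\|_t\le c\|u_0-u^*\|_t$, then*
$$n\eta B\ge c\,k^{2(s_*-s)}.$$

*(b) For (3.3) with constant densities $\mu_0^\pm$, if $\eta B\ge Ck^{2(s_*-s)}$, then $E_1>E_0$ for all sufficiently small $\alpha$.*

**Remark.** In the setting of (b), suppose that one step size is stable for the frequencies $1$ and $k$ at all small amplitudes. Then one of these two frequencies needs at least $ck^{2|s-s_*|}$ steps.

## 5. Examples

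In low dimensions the critical loss involves one or two derivatives of the residual, as do the losses tested in [20].

| Problem | $d$ | $\sigma(z)$ | Critical loss |
|---|---|---|---|
| Regression | 1 | $\lvert z\rvert$ | $H^1$ |
| Regression | 3 | $\lvert z\rvert$ | $H^2$ |
| Poisson | 1 | $\lvert z\rvert^3$ | $H^1$ |
| Poisson | 2 | $z_+^{5/2}$ | $H^1$ |
| Poisson | 3 | $\lvert z\rvert^3$ | $H^2$ |

Let $P$ be isotropic, $a\equiv1$ and $\mu_0\equiv1$. First take $\nu=1+\alpha Y_k$ with a small fixed $\alpha$. At the critical order, the training time $n\eta$ needed to reduce the $H^{s_*+m}$ error by a large fixed factor is bounded uniformly in $k$. With the $L^2$ loss it is at least $ck^{2s_*}$. This is the kind of behavior reported for $\sin(kx)$ in [20].

Next we consider the dependence on the accuracy. Let $\mathcal C$ be the set of smooth $\nu$ in a small ball of $H^l$ centered at $1$, on which $\nu\ge\frac12$ and (4.1) hold.

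**Corollary 5.1.** *For small $\varepsilon$, the following hold for (3.3).*

1. *If $s=s_*$, one step size is stable on all of $\mathcal C$ and gives $L^2$ error $\varepsilon$ within $C\log(1/\varepsilon)$ steps.*
2. *If $s<s_*$, every step size that is stable on all of $\mathcal C$ needs at least $c\,\varepsilon^{-2(s_*-s)/(l+r)}$ steps to reach this error for some $\nu\in\mathcal C$.*
3. *If $s>s_*$, no step size is stable on all of $\mathcal C$.*

*Proof.* Part 1 follows from Theorem 4.1, and part 3 from Theorem 4.4(b) with $k$ large. For part 2, Theorem 4.4(b) with $k=1$ gives $\eta\le C$. We show in section 7.5 that $\|Y_k\|_t\asymp k^t$. Thus $\nu=1+ck^{-l}Y_k$ lies in $\mathcal C$, and its initial $L^2$ error is comparable to $k^{-l-r}$. Apply Theorem 4.4(a) with $t=0$ and $k$ a small multiple of $\varepsilon^{-1/(l+r)}$. ∎

## 6. Discussion and Conclusion

Choosing the correct Sobolev order reduces the number of gradient steps from a power of $1/\varepsilon$ to a logarithm. This holds even when the neurons travel far from their initial positions. The correct order is determined by the activation, the dimension and the order of the equation.

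The results have several limits. They concern linear equations with smooth data on the sphere, and they do not cover boundary conditions, deep tanh networks or Adam. The step size in Theorem 4.1 depends on the regularity of the data. The exponent of the width depends on $d$ and on the data, so the logarithmic bound counts steps and not arithmetic operations. Theorem 4.2 is perturbative. We do not know whether signed networks converge from small initializations, or whether (4.1) can be dropped for every loss of critical order.

## 7. Proofs for the Theorems in Section 4

We put $t_n=n\eta$ and $q=d+3$, so that $H^q$ is an algebra embedded in $C^2$. The even integer $l$ satisfies $l\ge3q$ and condition (7.13) below. Until section 7.5 we assume $s=s_*$.

### 7.1. Preliminary estimates

We use two standard tools. First, $\Lambda^{t/2}$ is a pseudodifferential operator of order $t$ [19], with the usual commutator and $L^p$ Sobolev mapping properties. Second, we use the Moser inequalities [21, §13.3]. For $i_1+\dots+i_n\le l$,
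$$\|\nabla^{i_1}g_1\cdots\nabla^{i_n}g_n\|_0\le C\sum_j\|g_j\|_l\prod_{j'\ne j}\|g_{j'}\|_\infty .$$
If $F(\theta,X)$ is smooth and vanishes at $X=0$, then $\|F(\cdot,g)\|_l\le C\|g\|_l$ for $g$ with values in a fixed closed ball. If $F$ vanishes to second order, the right side gains a factor $\|g\|_\infty$.

For $|\theta|=1$ we have $\nabla\tilde g(\theta)=2g\theta+\nabla g$. Consequently,
$$\mathbb E|\nabla\tilde g(w)|^2=\int(|\nabla g|^2+4g^2)\,d\rho.\tag{7.1}$$
For two configurations $V,W$ with the same signs, the mean value theorem gives
$$|\langle\mu^\pm_V-\mu^\pm_W,g\rangle|\le C\|g\|_{C^1}\|V-W\|\,(\|W\|+\|V-W\|).\tag{7.2}$$

**Lemma 7.1.** *There are structural constants $c_0,C_*>0$, independent of $l$, for which the following hold.*

*(i) $\langle K\omega,\omega\rangle\ge c_0\|\omega\|_{-1}^2$ and $\|K\omega\|_1^2\ge c_0\langle K\omega,\omega\rangle$.*

*(ii) $\|K\omega\|_{t+2}\le C_*\|\omega\|_t+C_t\|\omega\|_{-1}$ for all $t\ge-1$.*

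*(iii) Let $P$ be isotropic, and normalize $M$ so that the eigenvalues of $\Lambda K$ tend to $1$. Put $S=\Lambda K-I$ and $\vartheta=1/(d+1)$. Then*
$$\|S\omega\|_\infty+\|K\omega\|_{C^1}\le C\|\omega\|_\infty^{1-\vartheta}\|\omega\|_{-1}^{\vartheta}.$$

*(iv) $\|h\|_{C^2}\le C\tau\|h\|_{l+2}+C(1+\log\frac1\tau)\|\Lambda h\|_\infty$ for $0<\tau\le1$.*

*Proof.* (i) The first bound is (3.2). The second follows from the first and $\langle K\omega,\omega\rangle\le\|K\omega\|_1\|\omega\|_{-1}$.

(ii) The operators $R$ and $M$ commute with $\Lambda$, so their norms do not vary along the Sobolev scale. Commuting $\Lambda^{t/2}$ with $P$ gives $\|Pg\|_t\le C\|g\|_{t+m}+C_t\|g\|_{t+m-1}$ with $C$ independent of $t$. The same holds for $P^*$. Thus $\|K\omega\|_{t+2}\le C\|\omega\|_t+C_t\|\omega\|_{t-1}$, and we interpolate the last term.

(iii) The eigenvalues of $S$ have an expansion in $\lambda_j^{-1/2},\lambda_j^{-1},\dots$. Hence $S$, $K$ and $\nabla K$ act as pseudodifferential operators of order at most $-1$. Such operators map $H^{-1}$ to $L^2$, and $L^\infty\subset L^{2d}$ to $W^{1,2d}\subset C^{1/2}$. Now use $\|g\|_\infty\le C\|g\|_{C^{1/2}}^{1-\vartheta}\|g\|_0^\vartheta$.

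(iv) Write $h=\int_0^\infty e^{-t\Lambda}\Lambda h\,dt$ and split the integral at $\tau$. Then use the heat kernel bound $\|e^{-t\Lambda}g\|_{C^2}\le C\min(\|g\|_l,\ t^{-1}e^{-t}\|g\|_\infty)$. ∎

The next lemma describes one step, and explains the constant $4$ in $\Lambda$. For smooth $h$, put $G=\sup_{w\ne0}\|\nabla^2\tilde h(w)\|_{\rm op}$. This quantity is comparable to $\|h\|_{C^2}$, and $|\nabla\tilde h(w)|\le G|w|$. We write $G_n$ when $h=h_n$.

**Lemma 7.2.** *Let $\eta G\le\frac12$ and $\Phi=\mathrm{id}-\eta\nabla\tilde h$. Then $\phi=\Phi/|\Phi|$ is a diffeomorphism of $\mathbb S$, and $\mathrm{dist}(\phi(\theta),\theta)\le2\eta|\nabla h(\theta)|$. The map $\Phi$ turns a population of neurons with smooth density $e^\psi$ into one with smooth density $e^{\psi'}$, where*
$$\psi'\circ\phi=\psi-\eta\Lambda h+Q,\qquad\|Q\|_\infty\le C\eta^2G^2,\tag{7.3}$$
$$\|\psi'\|_l\le(1+C_l\eta G)\|\psi\|_l+\eta\big[1+C_l(\|\psi\|_\infty+\eta G)\big]\|h\|_{l+2}.\tag{7.4}$$

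*Proof.* The map $\Phi$ is homogeneous of degree one and differs from the identity by a $\frac12$-Lipschitz map. It is therefore a diffeomorphism of $\mathbb R^{d+1}\setminus\{0\}$. The distance bound follows from $\Phi(\theta)=(1-2\eta h)\theta-\eta\nabla h$.

The Jacobian of $\phi$ is $|\Phi|^{-d-1}\det\nabla\Phi$, and the weight of a neuron is multiplied by $|\Phi|^2$. Hence
$$\psi'\circ\phi=\psi+(d+3)\log|\theta-X\theta|-\log\det(I-X),\qquad X=\eta\nabla^2\tilde h(\theta).$$
We have $\theta\cdot X\theta=2\eta h$ and $\operatorname{tr}X=\eta(\Delta h+2(d+1)h)$. The part linear in $X$ is therefore $\eta(\Delta h-4h)$. The remainder $Q$ is a smooth function of $(\theta,X)$ that vanishes to second order at $X=0$. This proves (7.3), and also $\|Q\|_l\le C_l\eta^2G\|h\|_{l+2}$.

For $0\le\tau\le\eta$, define $\Phi_\tau,\phi_\tau$ with $\tau$ in place of $\eta$, and let $V_\tau=-\nabla\tilde h\circ\Phi_\tau^{-1}$. By the chain rule, a derivative of $V_\tau$ of order $j+1$ is a sum of products
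$$\nabla^{2+i_1}\tilde h\cdot(\tau\nabla^{2+i_2}\tilde h)\cdots(\tau\nabla^{2+i_n}\tilde h),\qquad i_1+\dots+i_n=j,$$
with bounded coefficients, composed with $\Phi_\tau^{-1}$. By the Moser inequality, the tangential part $v_\tau$ of $V_\tau$ satisfies $\|v_\tau\|_{C^1}\le CG$ and $\|v_\tau\|_{l+1}\le C_l\|h\|_{l+2}$.

For smooth $g$, the function $g_\tau=g\circ\phi_\tau^{-1}$ solves $\partial_\tau g_\tau+v_\tau\cdot\nabla g_\tau=0$. Apply the differential operator $\Lambda^{l/2}$, test with $\Lambda^{l/2}g_\tau$, and integrate the leading term by parts. Bounding the commutator by the Moser inequality gives
$$\tfrac d{d\tau}\|g_\tau\|_l\le C_l\big(G\|g_\tau\|_l+\|g\|_\infty\|h\|_{l+2}\big).$$
Grönwall's inequality with $g=\psi-\eta\Lambda h+Q$ yields (7.4). ∎

For the neurons with $a=-1$, the lemma applies with $-h$ in place of $h$.

**Lemma 7.3.** *Let $D_n=\int(|\nabla h_n|^2+4h_n^2)\rho_n$. If $\eta G_n\le\frac12$ and $\eta\max\rho_n$ is at most a small structural constant, then the step is stable, and*
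$$E_{n+1}\le E_n-\tfrac\eta2D_n\le(1-c_0\eta\min\rho_n)E_n .$$

*Proof.* By (7.1), $\|W_{n+1}-W_n\|^2=\eta^2D_n$. With $\xi=\mu_{n+1}-\mu_n$ we have
$$E_{n+1}-E_n=\langle h_n,\xi\rangle+\tfrac12\langle K\xi,\xi\rangle .$$
Taylor's formula for $\tilde h_n$ gives $\langle h_n,\xi\rangle\le-\eta D_n+\frac12\eta^2G_nD_n\le-\frac34\eta D_n$.

By (7.3), the density $\rho$ after any step of size $\tau\le\eta$ is at most $C\max\rho_n$. Differentiating in $\tau$, and using (7.1) and the Cauchy–Schwarz inequality, we get
$$|\langle\xi,g\rangle|\le C\eta(D_n\max\rho_n)^{1/2}\|g\|_1 .$$
Thus $\frac12\langle K\xi,\xi\rangle\le C\eta^2D_n\max\rho_n\le\frac14\eta D_n$. Finally, $D_n\ge\min\rho_n\,\|h_n\|_1^2\ge2c_0\min\rho_n\,E_n$ by Lemma 7.1(i). ∎

### 7.2. Global convergence

We prove Theorem 4.1. By scaling, assume that $\min\nu=1$ and that $M$ is normalized as in Lemma 7.1(iii). Then $c_0\le1$. Fix $b$ with $1/b\le\mu_0\le b$ and $\nu\le b$.

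Below, $c$ and $C$ are structural. The constants $C_b$ may depend also on $b$, and $C'$ may depend in addition on a bound for $\|\mu_0\|_l+\|\nu\|_l$. Put $\gamma=\vartheta c_0/8\le\frac1{16}$. We show by induction that
$$G_n\le G_*e^{-\gamma t_n}.\tag{7.5}$$
The constant $G_*\ge1$ is chosen at the end, and $\eta_0$ is then taken small in terms of $b$ and $G_*$. None of the other constants depends on $G_*$, $\eta$ or $n$.

Assume (7.5) for all indices $i<n$. All statements below concern the iterates up to $n$. Since $\Lambda h_i=\omega_i+S\omega_i$, formula (7.3) becomes the logistic law
$$\mu_{i+1}\circ\phi_i=\mu_i\exp\big(\eta(\nu-S\omega_i-e_i-\mu_i)\big),\qquad |e_i|\le C\eta G_i^2\le\sqrt\eta\,e^{-2\gamma t_i}\le\tfrac18 .\tag{7.6}$$
The function $ye^{-\eta y}$ increases on $[0,1/\eta]$. So if $0\le y_-\le\mu_i\le y_+\le1/\eta$ and $x_-\le\nu-S\omega_i-e_i\le x_+$, then
$$y_-e^{\eta(x_--y_-)}\le\mu_{i+1}\le y_+e^{\eta(x_+-y_+)}.\tag{7.7}$$
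Lemma 7.1(iii) and Young's inequality give a structural $C_1$ with
$$\|S\omega_i\|_\infty\le\tfrac1{16}\|\omega_i\|_\infty+C_1\sqrt{E_i}.\tag{7.8}$$

**Step 1. An upper bound.** Put $b'=2(b+1+C_1\sqrt{E_0})\le C_b$. Suppose that $\mu_i\le b'$ and $E_i\le E_0$. By (7.8), we may take $x_+=y_+=b'$ in (7.7), so $\mu_{i+1}\le b'$. Lemma 7.3 gives $E_{i+1}\le E_i$. By induction, $\mu_i\le b'$, all steps are stable, and $\sum_{i<n}\eta D_i\le2E_0$.

**Step 2. The loss becomes small.** For the matched loss $S=0$, and we go directly to Step 4 with $T_1=0$. Otherwise $1\le\nu\le1+\delta$, where $\delta\le\frac18$ is a small structural constant.

Let $\bar\mu_i=\int\mu_i$ and $K_0=K1>0$. Lemma 7.1(iii) gives
$$K\nu\ge K_0-C\delta\ge K_0/2,\qquad \|K\mu_i\|_\infty\le C_b\,\bar\mu_i^{\vartheta/2}.$$
Thus $h_i<0$ when $\bar\mu_i$ is below a threshold depending on $b$. In that case $|\Phi_i|\ge1$ on $\mathbb S$, and the mass does not decrease. In every case $|\Phi_i|\ge\frac12$, so $\bar\mu_{i+1}\ge\bar\mu_i/4$. Hence $\bar\mu_i\ge\underline\mu$ for some $\underline\mu>0$ depending on $b$.

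The entropy $\mathrm{Ent}_i=\int\mu_i\log\mu_i$ satisfies $|\mathrm{Ent}_i|\le C_b$. We have
$$\mathrm{Ent}_{i+1}=\int|\Phi_i|^2\mu_i\log(\mu_{i+1}\circ\phi_i),\qquad |\Phi_i|^2=1-4\eta h_i+O(\eta^2G_i^2).$$
Using (7.3) and $\mu_i|\log\mu_i|\le C_b\sqrt{\mu_i}$, we obtain
$$\mathrm{Ent}_{i+1}-\mathrm{Ent}_i\le-\eta\langle\mu_i,\Lambda h_i\rangle+C_b\eta\big(\sqrt{D_i}+\sqrt\eta\big).$$
Put $I_i=\langle\mu_i,-\Delta h_i\rangle+|\langle\mu_i,h_i\rangle|$. Since $|\langle\mu_i,h_i\rangle|\le C_b\sqrt{D_i}$, summation and Step 1 give
$$\sum_{i<j}\eta I_i\le C_b\big(1+\sqrt{t_j}+\sqrt\eta\,t_j\big),\qquad j\le n.$$
So there is $T_0$, depending on $b$, with the following property. If $t_n\ge T_0$, then $I_i\le\delta\underline\mu\le\delta\bar\mu_i$ for some $i$ with $t_i<T_0$.

Fix this $i$. The operator $-\Delta K=I+S-4K$ is bounded on $L^\infty$ and vanishes on constants. It is bounded below on functions of mean zero. Therefore
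$$\langle\mu_i,-\Delta h_i\rangle\ge c\|\mu_i-\bar\mu_i\|_0^2-C\delta\bar\mu_i ,$$
and so $\|\mu_i-\bar\mu_i\|_0^2+|\langle\mu_i,h_i\rangle|\le C\delta\bar\mu_i$. We insert this in the identity
$$\langle\mu_i,h_i\rangle=K_0\bar\mu_i(\bar\mu_i-1)+\langle K(\mu_i-\bar\mu_i),\mu_i-\bar\mu_i\rangle-\langle\mu_i,K(\nu-1)\rangle$$
and divide by $\bar\mu_i$. This gives $|\bar\mu_i-1|\le C\delta$, and hence $E_i\le C\|\omega_i\|_0^2\le C\delta$. The last constant is structural. We can therefore fix $\delta$, independently of $b$, so that
$$C_1\sqrt{E_j}\le\tfrac18\qquad\text{whenever }t_j\ge T_0 .$$

**Step 3. The lower order term becomes small.** For $t_i\ge T_0$, put $y=\max(2,\max\mu_i)$, so that $\|\omega_i\|_\infty\le y$. By (7.8),
$$\nu-S\omega_i-e_i\le\tfrac{11}8+\tfrac y{16}\le y-\tfrac12 .$$
Then (7.7) gives $\max\mu_{i+1}\le ye^{-\eta/2}$. Hence there is $T_1$, depending on $b$, such that $\mu_i\le2$ and $\|S\omega_i\|_\infty\le\frac14$ whenever $t_i\ge T_1$.

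**Step 4. A lower bound and exponential decay.** At all times, (7.6) gives $\min\mu_i\ge b^{-1}e^{-C_bt_i}$. For $t_i\ge T_1$ we may take $x_-=\frac58$ in (7.7), which yields
$$\min\mu_{i+1}\ge e^{\eta/8}\min\big(\tfrac12,\min\mu_i\big).$$
Thus $\mu_i\ge1/C_b$ always, and $\mu_i\ge\frac12$ after a time $T_2$ depending on $b$. By Lemma 7.3,
$$E_i\le C_be^{-c_0t_i/2}E_0 .\tag{7.9}$$

**Step 5. Uniform convergence.** By (7.9) and Lemma 7.1(iii),
$$\|S\omega_i\|_\infty+\|\nabla h_i\|_\infty\le C_be^{-2\gamma t_i}.$$
Since $\nu$ is Lipschitz, (7.6) and the distance bound of Lemma 7.2 give
$$\|\omega_{i+1}\circ\phi_i-(\mu_ie^{-\eta\omega_i}-\nu)\|_\infty\le C'\eta e^{-2\gamma t_i}.$$
Pointwise, $\mu_ie^{-\eta\omega_i}-\nu=(1-\eta\mu_ie^{-\zeta})\omega_i$ for some $|\zeta|\le\eta b'\le\frac12$. For $t_i\ge T_2$, the factor lies in $[0,1-\eta/4]$. Hence
$$\|\omega_{i+1}\|_\infty\le(1-\tfrac\eta4)\|\omega_i\|_\infty+C'\eta e^{-2\gamma t_i}.$$
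Before $T_2$ we have $\|\omega_i\|_\infty\le b'$. As $2\gamma\le\frac18$, we conclude that
$$\|\omega_i\|_\infty\le C'e^{-2\gamma t_i},\qquad i\le n.\tag{7.10}$$

**Step 6. Closing the induction.** Let $y_i=\log(e+\|\log\mu_i\|_l)$. The two-sided bounds on $\mu_i$ give $\|h_i\|_{l+2}\le C\|\omega_i\|_l\le C'e^{y_i}$. Thus (7.4) implies
$$y_{i+1}\le y_i+C'\eta(1+G_i).$$
Apply Lemma 7.1(iv) with $\tau=e^{-y_i-2\gamma t_i}$. Since $\|\Lambda h_i\|_\infty\le C\|\omega_i\|_\infty$, (7.10) gives
$$G_i\le C'e^{-2\gamma t_i}(y_i+t_i),\qquad i\le n.\tag{7.11}$$
Therefore $y_{i+1}\le(1+C'\eta e^{-2\gamma t_i})y_i+C'\eta$, and so $y_i\le C'(1+t_i)$. Returning to (7.11),
$$G_n\le C'(1+t_n)e^{-2\gamma t_n}\le C'e^{-\gamma t_n}.$$
The final constant does not depend on $G_*$, so we may take $G_*$ at least this large. This proves (7.5), including the case $n=0$. Theorem 4.1 now follows from Step 1, (7.9) and (7.10). ∎

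We have also shown that
$$\max\rho_n\le C',\qquad G_n\le C'e^{-\gamma t_n},\qquad\|\omega_n\|_l\le C'e^{C't_n}.\tag{7.12}$$

### 7.3. Signed networks and variable coefficients

We prove Theorem 4.2. By scaling, let $A=1$. In this subsection put $\gamma=c_0/4$ and $C_2=1+8C_*$. Neither depends on $l$, so we may require
$$\frac{q-1}{l+1}(2\gamma+C_2)\le\gamma .\tag{7.13}$$
We show by induction that $G_n\le\sqrt\kappa\,e^{-\gamma t_n}$, provided $\kappa$ is small in terms of $l$.

Assume this for $i<n$, and write $\mu_i^\pm=e^{\psi_i^\pm}$. Summing (7.3) gives $\|\psi_i^\pm\|_\infty\le C\sqrt\kappa$ for $i\le n$. In particular $1\le\rho_i\le3$. For small $\eta_1$, Lemma 7.3 gives stability and
$$E_i\le e^{-c_0t_i}E_0,\qquad \|h_i\|_1+\|\omega_i\|_{-1}\le C\kappa e^{-2\gamma t_i}.$$

Let $X_i=\|\psi_i^+\|_l+\|\psi_i^-\|_l$. For small $\kappa$, the Moser inequality gives $\|\mu_i^\pm-1\|_l\le2\|\psi_i^\pm\|_l$, so $\|\omega_i\|_l\le2X_i+\kappa$. Lemma 7.1(ii) then yields
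$$\|h_i\|_{l+2}\le2C_*X_i+C_l\kappa .$$
For small $\kappa$ we also have $C_lG_i\le1$ in (7.4), and the square bracket there is at most $2$. Hence
$$X_{i+1}\le(1+\eta)X_i+4\eta\|h_i\|_{l+2}\le(1+C_2\eta)X_i+C_l\eta\kappa .$$
Since $X_0=0$, we get $X_n+\|h_n\|_{l+2}\le C_l\kappa e^{C_2t_n}$.

Interpolating between $H^1$ and $H^{l+2}$ and using (7.13), we obtain
$$G_n\le C\|h_n\|_q\le C_l\kappa e^{-\gamma t_n}\le\sqrt\kappa\,e^{-\gamma t_n}.$$
This closes the induction and proves the theorem. The bounds (7.12) hold here as well. ∎

### 7.4. Finite width

We prove Theorem 4.3, using (7.12). Constants may now depend on the quantities listed in that theorem. The symbols $\mu_n,\rho_n,\omega_n,h_n$ refer to (3.3). We consider only $t_n\le c\log L$, with $c$ so small that $\|\omega_n\|_l\le CL^{1/4}$.

**Sampling.** Let $\overline W_n$ consist of the $N$ initial neurons moved by the fields $h_n$ of (3.3). These neurons are independent and nonzero. By (7.12), their lengths grow by at most a constant factor. Dirac masses are bounded in $H^{-q}$, so
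$$\mathbb E\|\mu^\pm_{\overline W_n}-\mu_n^\pm\|_{-q}^2\le C/N.$$
We have $N\ge L^{8q+2}/\eta$. For large $L$, Chebyshev's inequality and a union bound show that, with probability at least $1-1/L$,
$$\|\mu^\pm_{\overline W_n}-\mu^\pm_n\|_{-q}\le L^{-4q}\tag{7.14}$$
for both signs and all $n$ under consideration. We work on this event, on which $\|\overline W_n\|\le C$. By (7.2),
$$\|V-\overline W_n\|\le L^{-2q-1}\quad\Longrightarrow\quad\|\mu_V^\pm-\mu_n^\pm\|_{-q}\le L^{-2q}.\tag{7.15}$$

**Stability.** Put $\mathcal A=\Pi_{\le L}M^{1/2}PR$, so that $\mathcal L_L(u_V)=\frac12\|\mathcal A(\mu_V-\nu)\|_0^2$. Since $s=s_*$, we have
$$\|\mathcal A^*y\|_t\le C_tL^{t-1}\|y\|_0,\qquad t\ge1.$$
The gradient of the loss for the norm $\|\cdot\|$ is
$$F(V)=\big(a_i\nabla\tilde h_V(v_i)\big)_i,\qquad h_V=\mathcal A^*\mathcal A(\mu_V-\nu).$$
From $h_V-h_n=\mathcal A^*\mathcal A(\mu_V-\mu_n)-RP^*\Pi_{>L}MPR\,\omega_n$ we get
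$$\|h_V-h_n\|_q\le CL^{2q-2}\|\mu_V-\mu_n\|_{-q}+CL^{q-l-2}\|\omega_n\|_l .\tag{7.16}$$

Where no $v_i$ vanishes, the derivative of $F$ is $J^*J+\operatorname{diag}(a_i\nabla^2\tilde h_V(v_i))$. Here $J$ is the derivative of $V\mapsto\mathcal A\mu_V$. Let $V$ lie in the ball in (7.15). The diagonal part is bounded, by (7.12) and (7.16). For $g=\mathcal A^*y$, formula (7.1) and the algebra property of $H^q$ give
$$\|J^*y\|^2=\int(|\nabla g|^2+4g^2)\,d\rho_V\le C\|g\|_1^2+CL^{-2q}\|g\|_{q+1}^2\le C\|y\|_0^2 .$$
The map $F$ is continuous, and each neuron vanishes at most once on a segment starting at $\overline W_n$. Thus, in this ball,
$$\|F(V)-F(\overline W_n)\|\le C\|V-\overline W_n\|,$$
with $C$ independent of $L$ and $N$.

**Consistency.** By (7.14), (7.16) and $l\ge3q$, we have $\|h_{\overline W_n}-h_n\|_q\le CL^{-2q-7/4}$. Let $x_n=\|W_n-\overline W_n\|$. As long as $x_n\le L^{-2q-1}$,
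$$x_{n+1}\le(1+C\eta)x_n+C\eta L^{-2q-7/4},\qquad x_0=0 .\tag{7.17}$$
This gives $x_n\le Ce^{Ct_n}L^{-2q-7/4}$. For small $c$ and large $L$, the right side is at most $L^{-2q-1}$. By induction, (7.15) applies to $W_n$ for all $t_n\le c\log L$.

**The error.** The measure $\xi=\mu_{W_n}-\mu_n$ has bounded total variation. Also $\|\Pi_j\delta_\theta\|_0^2\le Cj^{d-1}$ for $j\ge1$. Splitting at degree $L$, we find
$$\|\xi\|_{-(d+1)/2}\le CL^q\|\xi\|_{-q}+CL^{-1/2}\le CL^{-1/2}.$$
Since $p-r=-\frac{d+1}2\le-1$,
$$\|u_{W_n}-u^*\|_p\le C\|\xi\|_{-(d+1)/2}+C\|\omega_n\|_{-1}\le C\big(L^{-1/2}+\sqrt{E_n}\big).$$
This proves the theorem. ∎

**Remark (collocation).** Inequality (7.17) still holds if each gradient has an error of norm at most $L^{-2q-2}$. Let $p\ge m+1$. At each step, compute the $O(L^d)$ harmonic coefficients of the residual by averaging over $N_x$ fresh uniform points. For bounded $\|W\|$, the integrands and their gradients in $W$ are bounded by a power of $L$. The expected gradient error is therefore at most $L^CN_x^{-1/2}$. By Markov's inequality and a union bound, $N_x\ge L^{C}\eta^{-2}$ with a larger $C$ suffices, with an additional failure probability $1/L$.

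### 7.5. Other Sobolev orders

We prove Theorem 4.4. Differentiation gives $\|Y_k\|_t\le C_tk^t$ for integers $t\ge0$. Since $\nabla\theta_1\ne0$ on the support of $Y_k$, integration by parts gives the same bound for negative integers. Interpolation covers all real $t$. Together with $c\le\|Y_k\|_0^2\le\|Y_k\|_t\|Y_k\|_{-t}$, this shows that $\|Y_k\|_t\asymp k^t$.

**(a)** By (3.2), $E_0\le C\alpha^2k^{2(s-s_*-1)}$, and truncation can only lower this value. Stability and the Cauchy–Schwarz inequality give
$$x^2\le2n\eta E_0,\qquad x=\|W_n-W_0\| .$$
On the other hand,
$$\langle\mu_n-\mu_0,Y_k\rangle=\alpha\|Y_k\|_0^2+\langle u_n-u^*,R^{-1}Y_k\rangle .$$
We have $\|u_0-u^*\|_t\,\|R^{-1}Y_k\|_{-t}\le C\alpha$. If the constant $c$ in the hypothesis is small, the right side is therefore at least $\frac12\alpha\|Y_k\|_0^2$. Now (7.2) gives $\alpha\le Ckx(\sqrt B+x)$.

If $x\le\sqrt B$, it follows that $x\ge c\alpha/(k\sqrt B)$. If $x>\sqrt B$, the same bound holds because $\alpha\le B$. Hence
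$$n\eta B\ge \frac{c\,\alpha^2}{k^2E_0}\ge c\,k^{2(s_*-s)} .$$

**(b)** Fix $k$ and $\eta$, and let $\alpha\to0$. Then $h_0=-\alpha KY_k$, so Lemma 7.2 applies, and the new densities depend smoothly on $\alpha$. Since the initial densities are constant,
$$\omega_1=-\alpha\big(Y_k-\eta B\,\Lambda KY_k\big)+O(\alpha^2)$$
in every Sobolev norm. Write $|g|_K^2=\langle Kg,g\rangle$. Two applications of the Cauchy–Schwarz inequality, followed by (3.2), give
$$|\Lambda KY_k|_K\ge\frac{\|KY_k\|_1^2}{|Y_k|_K}\ge\frac{|Y_k|_K^3}{\|Y_k\|_{-1}^2}\ge c\,k^{2(s-s_*)}|Y_k|_K .$$
If $c\,\eta Bk^{2(s-s_*)}\ge3$, the triangle inequality yields $\lim_{\alpha\to0}E_1/E_0\ge4$. ∎

## References

[1] F. Bach, *Breaking the curse of dimensionality with convex neural networks*, J. Mach. Learn. Res., 18 (2017).

[2] J. T. Beale, T. Kato, and A. Majda, *Remarks on the breakdown of smooth solutions for the 3-D Euler equations*, Comm. Math. Phys., 94 (1984).

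[3] J. T. Beale and A. Majda, *Vortex methods. I: Convergence in three dimensions*, Math. Comp., 39 (1982).

[4] S. Boufadène and F.-X. Vialard, *On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy*, SIAM J. Math. Anal., (2025).

[5] L. Chizat and F. Bach, *On the global convergence of gradient descent for over-parameterized models using optimal transport*, NeurIPS, 2018.

[6] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real, *Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies*, arXiv:2603.01977.

[7] J. Cocola and P. Hand, *Global convergence of Sobolev training for overparameterized neural networks*, arXiv:2006.07928.

[8] W. M. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz, and R. Pascanu, *Sobolev training for neural networks*, NeurIPS, 2017.

[9] T. De Ryck, F. Bonnet, S. Mishra, and E. de Bézenac, *An operator preconditioning perspective on training in physics-informed machine learning*, ICLR, 2024.

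[10] M. Glasgow and J. Bruna, *Uniform-in-time weak propagation-of-chaos in shallow neural networks*, arXiv:2605.22010.

[11] J. Lee and P. Ghosal, *Uniform-in-time and uniform-in-temperature particle approximations of Coulomb MMD flows*, arXiv:2610.15950.

[12] Y. Li, T. Ma, and H. R. Zhang, *Learning over-parametrized two-layer neural networks beyond NTK*, COLT, 2020.

[13] Z. Lin and P. Rigollet, *Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies*, arXiv:2609.27008.

[14] Y. Lu, J. Blanchet, and L. Ying, *Sobolev acceleration and statistical optimality for learning elliptic equations via gradient descent*, arXiv:2205.07331.

[15] S. Mei, A. Montanari, and P.-M. Nguyen, *A mean field view of the landscape of two-layer neural networks*, Proc. Natl. Acad. Sci. USA, 115 (2018).

[16] J. K. Oh, H. Lyu, and H. Son, *Sobolev acceleration for neural networks*, arXiv:2509.19773.

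[17] M. Raissi, P. Perdikaris, and G. E. Karniadakis, *Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations*, J. Comput. Phys., 378 (2019).

[18] K. Riedl, J. Sirignano, and K. Spiliopoulos, *Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit*, arXiv:2611.34452.

[19] R. T. Seeley, *Complex powers of an elliptic operator*, Proc. Sympos. Pure Math., 10 (1967).

[20] H. Son, J. W. Jang, W. J. Han, and H. J. Hwang, *Sobolev training for physics informed neural networks*, arXiv:2101.08932.

[21] M. E. Taylor, *Partial Differential Equations III: Nonlinear Equations*, 2nd ed., Springer, 2011.

[22] S. Wojtowytsch and W. E, *Can shallow neural networks beat the curse of dimensionality? A mean field training perspective*, IEEE Trans. Artif. Intell., 1 (2020).

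[23] A. Yu, Y. Yang, and A. Townsend, *Tuning frequency bias in neural network training with nonuniform data*, ICLR, 2023; arXiv:2205.14300.
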